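\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}

\title{\bf The Null Mean of the Likelihood Ratio for Brokerage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brokerage in a network can be tested by comparing the degree-corrected stochastic block model with a model that gives each node a separate propensity toward each group. Jahani, Eckles and Pentland found that in a dense network with $n$ nodes and $K$ groups, the null mean of the log-likelihood ratio is asymptotically $(K-1)(n-K)$. We give a short, self-contained proof of their theorem. A single differentiation expresses the mean exactly through averages of a bounded sequence that tends to $1/2$, and the degrees of freedom appear as the total weight of these averages. The proof needs no expansion around the mean, no central moments and no tail estimates. It bounds the relative error by $6/\delta$ for every $n$ and $K$, where $\delta$ is the smallest expected degree between a node and a group. The same identity determines exactly when the absolute error vanishes.
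\end{abstract}

\section{Introduction}
\label{sec:intro}

Ties between social groups often pass through a few individuals, known as brokers. The degree-corrected stochastic block model \citep[DCSBM;][]{karrer} has no room for them, because all members of a group divide their expected degree among the groups in the same proportions. \citet{jahani} removed this restriction and proposed to test for brokerage with the log-likelihood ratio (LLR), $\hat\lambda$, of their model against DCSBM. A larger model improves the fit even when there are no brokers, so one must know how much improvement to expect from chance. Their Theorem 1 gives the answer for $n$ nodes in $K$ groups. If the expected degrees of all nodes to and from all groups diverge, the null mean of $\hat\lambda$ is asymptotically
\[
\nu=(K-1)(n-K).
\]

In this paper, we prove that theorem in the finite-sample form $|\E\hat\lambda-\nu|\le 6\nu/\delta$, where $\delta$ is the smallest of these expected degrees. The number of groups, their sizes and the degree heterogeneity are all arbitrary. The original conclusion is printed as $\E\hat\lambda=\nu$. It has to be read as $\E\hat\lambda=(1+o(1))\nu$, since we show that under the same hypothesis the difference $\E\hat\lambda-\nu$ can diverge. We also give a necessary and sufficient condition for this difference to tend to zero.

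Section \ref{sec:background} reviews the existing argument and the ideas we borrow. Section \ref{sec:model} defines the two models, and section \ref{sec:selection} contains the whole proof. The appendix treats the sharpness of the statement and is not needed for the theorem.

\section{Background}
\label{sec:background}

\subsection{Expansion Around the Mean}

Both models have a growing number of parameters, so the theorem of \citet{wilks} does not apply. \citet{jahani} instead follow the method that \citet{yan} used to test for degree correction. They write $\hat\lambda$ as a signed sum of terms $X\log X$ over four families of Poisson counts, substitute
\begin{equation}
\E[X\log X]=\mu\log\mu+\frac12+\frac1{12\mu}+\cdots,\qquad X\sim\text{Poisson}(\mu),
\label{eq:expansion}
\end{equation}
and use the parameter constraints to cancel the terms $\mu\log\mu$ across the families.

The analytic work lies in equation \eqref{eq:expansion}, which both papers obtain formally from the Taylor series of $x\log x$ at $\mu$. That series diverges for $x>2\mu$, so the remainder needs an argument of its own. The simplest one we know in the literature is Proposition 1 of \citet{adell}. It uses a polynomial lower bound for $x\log x$, a polynomial upper bound for the logarithm, size-biasing, and the Poisson central moments through order four. Our proof dispenses with the expansion and its remainder, and the terms $\mu\log\mu$ never arise.

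\subsection{Related Ideas}

Several of our ingredients are familiar. Measuring two maximized likelihoods from the true parameter is the usual first step toward Wilks' theorem. Lemma \ref{lem:gain} is a Poisson form of the entropy bias formula of \citet{miller}. The function $g$ in its proof is the derivative of the Poisson entropy, which \citet{adell} integrate to bound that entropy. The formula for $g'$ appears in proofs that the entropy is concave \citep[e.g.][Theorem 1]{braiman}, and the numbers $c(k)$ occur in the jackknife entropy estimator \citep[see][]{paninski}. What shortens the proof is the observation that only differences of $g$ are needed, and that $-t^2g'(t)$ is the Poisson average of the bounded sequence $c(k)$.

\section{Model}
\label{sec:model}

\subsection{Preliminary}

\textbf{Network:} The $n$ nodes are divided into $K$ known, nonempty groups, and group $r$ has $n_r$ nodes. The number of directed edges from $i$ to $j$ is $A_{ij}$, with self-loops allowed. The number from group $r$ to group $s$ is $m_{rs}$.

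\noindent\textbf{Notation:} The symbol $\bullet$ stands for a direction, out or in. Node $i$ sends $d^{\out}_{i,s}$ edges to group $s$ and receives $d^{\inn}_{i,s}$ edges from it. We collect these counts in the vectors
\[
\mathbf d^\bullet_{rs}=(d^\bullet_{i,s})_{i\in r},\qquad \mathbf d^\bullet_r=\sum_s\mathbf d^\bullet_{rs}.
\]
A logarithm multiplied by a zero coefficient is read as zero.

\subsection{Setup}

In the model of \citet{jahani}, the $A_{ij}$ are independent Poisson variables with
\[
\E A_{ij}=\theta^{\out}_{i,s}\,\theta^{\inn}_{j,r}\,\omega_{rs}\qquad(i\in r,\ j\in s),
\]
where each $(\theta^\bullet_{i,s})_{i\in r}$ is a probability vector. Up to a term free of parameters, the log-likelihood is therefore
\begin{equation}
\sum_{r,s}\big(m_{rs}\log\omega_{rs}-\omega_{rs}\big)
+\sum_{r,\bullet}\sum_s\sum_{i\in r}d^\bullet_{i,s}\log\theta^\bullet_{i,s}.
\label{eq:loglik}
\end{equation}
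DCSBM is the submodel in which $\theta^\bullet_{i,s}$ does not depend on $s$. The statistic $\hat\lambda$ is the maximum of \eqref{eq:loglik} over the full model minus its maximum over DCSBM.

From now on, the network is drawn from a DCSBM with positive parameters $\omega_{rs}$ and $\boldsymbol\theta^\bullet_r=(\theta^\bullet_i)_{i\in r}$. Write $\omega^{\out}_{rs}=\omega_{rs}$ and $\omega^{\inn}_{rs}=\omega_{sr}$. The entries of $\mathbf d^\bullet_{rs}$ are sums over disjoint sets of the $A_{ij}$, so they are independent Poisson variables, with mean vector $\omega^\bullet_{rs}\boldsymbol\theta^\bullet_r$. The same holds for $\mathbf d^\bullet_r$, with mean vector $(\sum_s\omega^\bullet_{rs})\boldsymbol\theta^\bullet_r$. All these means are at least
\[
\delta=\min_{r,s,\bullet}\ \min_{i\in r}\ \theta^\bullet_i\,\omega^\bullet_{rs}.
\]
The density hypothesis, that the expected degree diverges for every choice of node, group and direction, is $\delta\to\infty$.

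\section{Model Selection}
\label{sec:selection}

\subsection{The Log-Likelihood Ratio as a Sum of Gains}

For a vector of counts $\mathbf x$ with total $S$ and a positive probability vector $\mathbf p$, define the \emph{gain}
\[
\Gamma(\mathbf x,\mathbf p)=\max_{\mathbf q}\sum_a x_a\log\frac{q_a}{p_a}=\sum_a x_a\log\frac{x_a}{p_aS}.
\]
The maximum is over probability vectors, and it is attained at the multinomial estimate $\mathbf q=\mathbf x/S$ (or anywhere, if $S=0$).

The first sum in \eqref{eq:loglik} has the same maximum in both models and drops out of $\hat\lambda$. In the second sum, for each group and direction, the full model fits $K$ probability vectors while DCSBM fits one. Subtracting the value of this sum at the true parameters from both maxima gives
\begin{equation}
\hat\lambda=\sum_{r,\bullet}\Big[\sum_s\Gamma(\mathbf d^\bullet_{rs},\boldsymbol\theta^\bullet_r)-\Gamma(\mathbf d^\bullet_r,\boldsymbol\theta^\bullet_r)\Big].
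\label{eq:llr}
\end{equation}

\subsection{Expectation of the Log-Likelihood Ratio}

We first show that a gain is worth about one half for each free parameter.

\begin{lemma}
\label{lem:gain}
Let $\mathbf p$ be a probability vector of length $\ell$, and let $X_1,\dots,X_\ell$ be independent Poisson variables with means $\mu_a=p_a\mu\ge\delta>0$. Then
\[
\Big|\E\,\Gamma(\mathbf X,\mathbf p)-\frac{\ell-1}2\Big|\le\frac{\ell-1}\delta .
\]
\end{lemma}

\begin{proof}
For $Y\sim\text{Poisson}(t)$, put $g(t)=\E\log(Y+1)-\log t$. Shifting the index in the Poisson series gives $\E[Y\varphi(Y)]=t\,\E\varphi(Y+1)$, and in particular $\E[Y\log(Y/t)]=t\,g(t)$. Differentiating the power series $e^t\,\E\log(Y+1)$ term by term, and then shifting the index twice, we get
\[
-t^2g'(t)=t-t^2\,\E\log\frac{Y+2}{Y+1}=\E\,c(Y)=:C(t),
\]
where $c(0)=0$ and, for $k\ge1$,
\begin{equation}
c(k)=k+k(k-1)\log\Big(1-\frac1k\Big)=\frac12+\sum_{j\ge1}\frac{k^{-j}}{(j+1)(j+2)}.
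\label{eq:c}
\end{equation}
The last sum lies between $0$ and $\frac1{2k}$. Hence $|c(k)-\frac12|\le\frac1{k+1}$ for all $k\ge0$, and
\begin{equation}
\Big|C(t)-\frac12\Big|\le\E\frac1{Y+1}=\frac{1-e^{-t}}t\le\frac1t.
\label{eq:C}
\end{equation}
Since $\Gamma(\mathbf X,\mathbf p)=\sum_aX_a\log(X_a/\mu_a)-S\log(S/\mu)$ with $S\sim\text{Poisson}(\mu)$, we have
\begin{equation}
\E\,\Gamma(\mathbf X,\mathbf p)=\sum_a\mu_a\big(g(\mu_a)-g(\mu)\big)=\sum_a\mu_a\int_{\mu_a}^{\mu}C(t)\,\frac{dt}{t^2}.
\label{eq:exact}
\end{equation}
The right side integrates $C$ against a nonnegative measure on $[\delta,\infty)$ whose total mass is $\sum_a(1-\mu_a/\mu)=\ell-1$. The claim follows from \eqref{eq:C}.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\nu=(K-1)(n-K)$. Under DCSBM,
\[
|\E\hat\lambda-\nu|\le\frac{6\nu}\delta .
\]
In particular, if $\delta\to\infty$ as $n\to\infty$, then $\E\hat\lambda=(1+o(1))(K-1)(n-K)$.
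\end{theorem}

\begin{proof}
If $K=1$, the two models coincide and $\hat\lambda=\nu=0$, so let $K\ge2$. Each bracket in equation \eqref{eq:llr} adds $K$ gains and subtracts one. By lemma \ref{lem:gain}, its mean is $(K-1)(n_r-1)/2$ with an error of at most $(K+1)(n_r-1)/\delta$. Summing over the groups and both directions gives $\nu$, with an error of at most $2(K+1)(n-K)/\delta\le6\nu/\delta$.
\end{proof}

\noindent\textit{Remark.} A few sparse nodes do no harm. As $0\le C\le1$, the $a$th term of \eqref{eq:exact} is within $\min(1/2,1/\mu_a)$ of $(1-p_a)/2$. For fixed $K$, the asymptotic conclusion thus remains true if $o(n)$ nodes are left out of the minimum that defines $\delta$.

\section{Conclusion}
\label{sec:conclusion}

The brokerage model fits $2(K-1)$ more probability vectors on each group than DCSBM does. By equation \eqref{eq:exact}, the expected gain from fitting such a vector is exactly its number of free parameters times an average of $C$. This function is within $1/t$ of one half, so the theorem of \citet{jahani} reduces to counting parameters. The identity holds at any density. In a sparse network it involves $C(t)$ at small $t$, which explains the dependence on the unknown parameters that those authors observed.

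\begin{thebibliography}{9}

\bibitem[Adell et~al.(2010)]{adell}
Adell, J.~A., Lekuona, A., and Yu, Y. (2010). Sharp bounds on the entropy of the Poisson law and related quantities. \emph{IEEE Transactions on Information Theory}, 56:2299--2306. arXiv:1001.2897.

\bibitem[Braiman et~al.(2024)]{braiman}
Braiman, V., Malyarenko, A., Mishura, Y., and Rudyk, Y.~A. (2024). Properties of Shannon and R\'enyi entropies of the Poisson distribution as the functions of intensity parameter. arXiv:2403.08805.

\bibitem[Jahani et~al.(2022)]{jahani}
Jahani, E., Eckles, D., and Pentland, A. (2022). The network structure of unequal diffusion. arXiv:2210.11053.

\bibitem[Karrer and Newman(2011)]{karrer}
Karrer, B. and Newman, M.~E.~J. (2011). Stochastic blockmodels and community structure in networks. \emph{Physical Review E}, 83:016107.

\bibitem[Miller(1955)]{miller}
Miller, G.~A. (1955). Note on the bias of information estimates. In Quastler, H., editor, \emph{Information Theory in Psychology}, pages 95--100. Free Press.

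\bibitem[Paninski(2003)]{paninski}
Paninski, L. (2003). Estimation of entropy and mutual information. \emph{Neural Computation}, 15:1191--1253.

\bibitem[Wilks(1938)]{wilks}
Wilks, S.~S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Annals of Mathematical Statistics}, 9:60--62.

\bibitem[Williams(1976)]{williams}
Williams, D.~A. (1976). Improved likelihood ratio tests for complete contingency tables. \emph{Biometrika}, 63:33--37.

\bibitem[Yan et~al.(2014)]{yan}
Yan, X., Shalizi, C.~R., Jensen, J.~E., Krzakala, F., Moore, C., Zdeborov\'a, L., Zhang, P., and Zhu, Y. (2014). Model selection for degree-corrected block models. \emph{Journal of Statistical Mechanics}, P05007. arXiv:1207.3994.

\end{thebibliography}

\section{Appendix}
\label{sec:appendix}

Here we check that nothing was lost in our reading of the conclusion or the hypothesis of the original theorem.

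\subsection{Absolute Error of the Dense Approximation}

The leading error has the form of the correction of \citet{williams} for contingency tables. Equation \eqref{eq:exact} yields it uniformly in the numbers of nodes and groups.

\begin{proposition}
\label{prop:error}
If $\nu>0$ and $\delta\to\infty$, then $\E\hat\lambda-\nu=(1+o(1))R$, where
\[
R=\frac1{12}\sum_{r,\bullet}\Big(\sum_{i\in r}\frac1{\theta^\bullet_i}-1\Big)\Big(\sum_s\frac1{\omega^\bullet_{rs}}-\frac1{\sum_s\omega^\bullet_{rs}}\Big)>0.
\]
In particular, $\E\hat\lambda-\nu\to0$ if and only if $R\to0$.
\end{proposition}

\begin{proof}
Shifting the index gives $t\,(C(t)-\frac12)=\E[Y(c(Y-1)-\frac12)]$, where the term at $Y=0$ is zero. By \eqref{eq:c}, the sequence $k(c(k-1)-\frac12)$ is bounded and tends to $1/6$. Since $Y\to\infty$ in probability as $t\to\infty$,
\[
C(t)=\frac12+\frac{1+\eta(t)}{6t},\qquad \varepsilon:=\sup_{t\ge\delta}|\eta(t)|\to0 .
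\]
Substituting in \eqref{eq:exact}, we find that $\E\,\Gamma(\mathbf X,\mathbf p)-(\ell-1)/2$ equals
\[
\sum_a\mu_a\int_{\mu_a}^\mu\frac{dt}{6t^3}=\frac1{12\mu}\Big(\sum_a\frac1{p_a}-1\Big)
\]
with relative error at most $\varepsilon$. Summing these terms with the signs in \eqref{eq:llr} gives $R$.

To control the subtraction, fix $r$ and $\bullet$, and put $u=\sum_s1/\omega^\bullet_{rs}$ and $v=1/\sum_s\omega^\bullet_{rs}$. The Cauchy--Schwarz inequality gives $u\ge K^2v\ge4v$, so $u+v\le\frac53(u-v)$. The total error is therefore at most $\frac53\varepsilon R$. Finally, $R>0$ because $u>v$ and some group has at least two nodes.
\end{proof}

For example, take two groups of size $n/2$ and let every $A_{ij}$ have mean $\rho$. Then $\theta^\bullet_i=2/n$, $\omega_{rs}=\rho n^2/4$, $\delta=\rho n/2$ and $R=(1-4/n^2)/(2\rho)$. The difference $\E\hat\lambda-\nu$ tends to $1/2$ when $\rho=1$ and to infinity when $\rho=n^{-1/2}$, although $\delta\to\infty$ in both cases. Thus the density hypothesis implies neither exact equality nor a vanishing difference.

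\subsection{Uniformity of the Density Hypothesis}

It would not be enough to require divergence only for each fixed node label. Take two groups of size $n/2$, and divide the first $2\lfloor\sqrt n\rfloor$ nodes equally between them. Give these nodes expected degree $n$ to and from each group, and give all other nodes expected degree $1/n$ to and from each group. The expected degrees of every fixed node then diverge.

Since $c(k)\le\min(1,k)$, we have $C(t)\le\min(1,t)$. A term of \eqref{eq:exact} is therefore at most $1$ for a node of the first kind, and at most $(1+\log n)/n$ for a node of the second kind. Gains are nonnegative, so \eqref{eq:llr} gives $\E\hat\lambda=O(\sqrt n)$, whereas $\nu=n-2$.

\end{document}
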